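\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\one}{\mathbf{1}}

\title{Counting Active Dimensions of Variational Autoencoders\\ by Changing the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A variational autoencoder (VAE) trained on data from an $r$-dimensional manifold often uses only $r$ of its latent coordinates. A theorem of Zheng, He, Qiu and Wipf explains this for global minimizers as the decoder variance $\gamma$ tends to zero. It determines the loss up to a bounded term, states that exactly $r$ encoder variances vanish, and bounds the reconstruction error by $O(\gamma)$. We give a short proof of all three conclusions from one elementary inequality, a form of the Shannon lower bound that holds for every prior. Examples show that the published statement needs regularity hypotheses on the data and some care with its limits. For regular data, its almost-sure claims hold as printed wherever the relevant limits exist. Without that proviso they can fail, but the dimension count still holds almost surely along every geometric sequence of $\gamma$, and the error bound holds in the mean.
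\end{abstract}

\section{Introduction}

Variational autoencoders (VAEs) \cite{kingma,rezende} are commonly given more latent coordinates than the data require. After training, some coordinates have a small encoder variance and carry information about the input, while the others revert to the prior. For data on a low-dimensional manifold, one hopes that the number of coordinates of the first kind, called active, is the dimension of the manifold.

This pruning effect was analyzed for affine decoders in \cite{hidden}, and Dai and Wipf \cite{daiwipf} argued that it persists for nonlinear ones. It does not follow merely from the loss tending to $-\infty$, as Koehler et al.\ \cite{koehler} showed. Zheng, He, Qiu and Wipf \cite[Theorem~1]{zheng} formulated it as a theorem about global minimizers with Lipschitz mean functions and a fixed decoder variance $\gamma\to0$. Their proof has three cases, according to the number of encoder variances of order $\gamma$, and the first case requires a further partition of the data into four regions. Lu et al.\ \cite{lu} later treated a gated variant of the VAE on unions of manifolds, again by comparing the orders of individual terms in the loss. We know of no other proof of the theorem.

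Our argument needs no classification of variances by their rates. It combines two known ideas. The first is the Shannon lower bound \cite{shannon}, which we use in an exponential form related to the Kraft inequality; see \cite{kontoyiannis,merhav} for bounds of this kind. Rate-distortion theory has often been applied to VAEs \cite{alemi,nakagawa}, and \cite{chen} uses the Shannon bound to limit reconstruction accuracy on manifold data. The second idea is the observation of Hoffman and Johnson \cite{hoffman} that the VAE loss includes the divergence of the aggregate posterior from the prior. Together these say that an optimal VAE could gain only a bounded amount from a better prior. A surplus active dimension would allow an unbounded gain.

The contributions of this paper are as follows:
\begin{enumerate}[label=(\roman*)]
\item Section~\ref{sec:vae} states the theorem of \cite{zheng} with explicit hypotheses and modes of convergence. Its self-contained proof, in Appendix~\ref{app:main}, consists of one lemma and three short applications.
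\item Section~\ref{sec:cvae} carries the same proof over to conditional VAEs.
\item Section~\ref{sec:form} lists the differences from the printed statement and shows by examples why amendments are needed.
\end{enumerate}

\section{Recovering the Manifold Dimension at Global Minima}

We treat the ordinary VAE first and add conditioning variables afterwards.

\subsection{Analysis of the VAE}\label{sec:vae}

Let $x$ have law $\omega_{gt}$ on an $r$-dimensional manifold $\mathcal{M}_r\subset\R^d$, where $1\le r<d$. Without a subscript, $\E$ and $\P$ refer to $x\sim\omega_{gt}$. A constant $L>0$ is fixed throughout. The model class is that of \cite{zheng}, which is adapted from \cite{daiwipf}.

\begin{definition}[$\kappa$-simple VAE]
A $\kappa$-simple VAE has the prior $p=N(0,I)$ on $\R^\kappa$, an encoder $q_x=N(\mu_z(x),\mathrm{diag}\{\sigma_1^2(x),\dots,\sigma_\kappa^2(x)\})$, and a decoder $N(\mu_x(z),\gamma I)$. The maps $\mu_z:\R^d\to\R^\kappa$ and $\mu_x:\R^\kappa\to\R^d$ are $L$-Lipschitz,\footnote{Defining $\mu_z$ on all of $\R^d$ loses nothing. By Kirszbraun's theorem, an $L$-Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.} and the $\sigma_j$ are arbitrary positive measurable functions.
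\end{definition}

Write $R(x)=\E_{q_x}\|x-\mu_x(z)\|^2$ for the reconstruction error. The VAE loss, or negative evidence lower bound, is
\begin{equation}\label{eq:loss}
\mathcal{L}=\frac d2\log(2\pi\gamma)+J,\qquad J=\E\left[\frac{R(x)}{2\gamma}+\KL(q_x\|p)\right].
\end{equation}

The model must be able to represent a chart of the data, and the data must be spread over all $r$ dimensions of that chart.

\begin{definition}[Regular manifold data]\label{def:data}
The measure $\omega_{gt}$ is regular if there are $L$-Lipschitz maps $a:\R^d\to\R^r$ and $b:\R^r\to\R^d$ such that
\begin{enumerate}[label=(\alph*)]
\item $b(a(x))=x$ almost surely, and
\item $a(x)$ has a finite second moment and a density $\rho$ of finite entropy, that is, $\E|\log\rho(a(x))|<\infty$.
\end{enumerate}
\end{definition}

Condition (a) is also used in the proof in \cite{zheng}, where an encoder and decoder that reconstruct $x$ from $r$ coordinates are chosen. Any bounded, compactly supported density on an embedded manifold that is $C^1$-diffeomorphic to $\R^r$ is regular once $L$ is large enough.

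The loss is unchanged when latent coordinates are permuted, so we count small variances without regard to their labels.

\begin{definition}[Number of active dimensions]\label{def:active}
A schedule is a sequence $\gamma_n\in(0,1]$ with $\sum_n\gamma_n^{1/(\kappa+3)}<\infty$, for instance any geometric sequence tending to zero. Given a model for each $\gamma$, let $\sigma_{(1)}(x)\le\dots\le\sigma_{(\kappa)}(x)$ be its sorted encoder standard deviations. The number of active dimensions at $x$ along a schedule is the number of indices $j$ for which $\sigma_{(j)}(x)\to0$.
\end{definition}

\begin{theorem}[VAE global minima recover the manifold dimension]\label{thm:main}
Let $\omega_{gt}$ be regular and $\kappa\ge r$. For each $\gamma\in(0,1]$, take any $\kappa$-simple VAE that minimizes \eqref{eq:loss}. Then:
\begin{enumerate}[label=(\roman*)]
\item $2\mathcal{L}=(d-r)\log\gamma+O(1)$.
\item Along every schedule, the number of active dimensions is almost surely $r$. Moreover, without any schedule,
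\begin{equation}\label{eq:count}
\lim_{\tau\to0}\ \liminf_{\gamma\to0}\ \P\big(\#\{j:\sigma_j(x)\le\tau\}=r\big)=1.
\end{equation}
\item $\E R(x)=O(\gamma)$.
\end{enumerate}
The same conclusions hold for any models whose loss is within $O(1)$ of the infimum.
\end{theorem}

The proof is in Appendix~\ref{app:main}, and its outline is as follows. The chart gives a model with $J\le-\frac r2\log\gamma+O(1)$. The Shannon bound matches this, even if we halve the reconstruction term and replace $p$ by any other prior. The discarded half is therefore bounded, which gives (i) and (iii). If $r+1$ standard deviations were below $\tau$, then $z$ would often fall in a set of prior mass $O(\tau)$. A prior favoring that set would save an amount of order $\log(1/\tau)$ and violate the bound. If only $r-1$ were small, adding a little noise to $z$ would give an accurate encoder that pays for only $r-1$ coordinates, again violating the bound.

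The almost-sure claims of \cite{zheng} concern labeled coordinates and the continuous limit $\gamma\to0$ at a fixed sample. They follow at once, unless the quantities involved oscillate.

\begin{corollary}[Sample-wise form]\label{cor:pointwise}
In the setting of Theorem~\ref{thm:main}, the following hold for almost every $x$, with limits taken in $[0,\infty]$ as $\gamma\to0$.
\begin{enumerate}[label=(\roman*)]
\item If each $\sigma_j(x)$ has a limit, then exactly $r$ of these limits are zero.
\item If $R(x)/\gamma$ has a limit, then $R(x)=O(\gamma)$.
\item In all cases, $R(x)=O(\gamma\log^2(1/\gamma))$ along $\gamma_n=2^{-n}$.
\end{enumerate}
\end{corollary}

\subsection{Adding Conditioning Variables}\label{sec:cvae}

In a $\kappa$-simple conditional VAE (CVAE), the encoder and decoder also receive a variable $c$, and the prior is a trainable Gaussian $N(\nu(c),\mathrm{diag}\{s_j^2(c)\})$. The loss is \eqref{eq:loss} with this prior, averaged over $(x,c)$. Active dimensions are counted using the ratios $\sigma_j(x,c)/s_j(c)$. When $c$ determines $t$ of the $r$ coordinates of the data, we obtain the following version of \cite[Theorem~2]{zheng}.

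\begin{theorem}[CVAE global minima recover the remaining dimension]\label{thm:cvae}
Suppose that $L$-Lipschitz maps $a(x,c)\in\R^{r-t}$ and $b(u,c)\in\R^d$ satisfy $b(a(x,c),c)=x$ almost surely. Suppose also that $\E\|a(x,c)\|^2<\infty$, and that $a(x,c)$ has a conditional density $\rho(\cdot|c)$ with $\E|\log\rho(a(x,c)|c)|<\infty$. Then for $\kappa\ge r-t$, optimal $\kappa$-simple CVAEs satisfy
\[
2\mathcal{L}=(d-r+t)\log\gamma+O(1),\qquad \E R=O(\gamma).
\]
If in addition all $s_j(c)$ lie in an interval $[1/\Lambda,\Lambda]$ independent of $\gamma$, then along every schedule the number of active dimensions is almost surely $r-t$.
\end{theorem}

The condition on $s_j(c)$ is not imposed in \cite{zheng}. We use it to keep the mean functions uniformly Lipschitz after standardizing the prior.

\section{On the Form of the Statement}\label{sec:form}

Theorem~\ref{thm:main} differs from \cite[Theorem~1]{zheng} in its hypothesis on the data and in the wording of its conclusions. The remarks below explain why, and are justified in Appendix~\ref{app:remarks}.

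\subsection{The Need for Regular Data}

The printed statement allows any probability measure on any manifold diffeomorphic to $\R^r$. This is too general.

\begin{remark}[Failure for irregular data]\label{rem:data}
For a point mass, the optimal model has no active dimension. For data without a second moment, every model has infinite loss. For the uniform measure on a circle with one point removed, and $\kappa=1$, conclusion (i) fails for every $L$.
\end{remark}

\subsection{The Meaning of the Limits}

The printed statement has $\mathcal{L}$ in place of $2\mathcal{L}$. It calls a labeled coordinate active if $\sigma_j(x)\to0$ as the real parameter $\gamma$ tends to zero, and it asserts $R(x)=O(\gamma)$ almost surely. Each of these fails in the simplest example.

\begin{remark}[Failure of the literal conclusions]\label{rem:limits}
Let the data be standard Gaussian on a line in $\R^2$, with $\kappa=2$ and $L=1$.
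\begin{enumerate}[label=(\alph*)]
\item The minimal loss is $\frac12\log\gamma+O(1)$.
\item For some family of global minimizers, no labeled $\sigma_j(x)$ tends to zero, even along $\gamma_n=2^{-n}$.
\item For another family of global minimizers, at every $x$ neither $\sigma_{(1)}(x)$ nor $R(x)$ tends to zero as $\gamma\to0$.
\item Along any schedule, there are models within $o(1)$ of the minimal loss for which $\limsup R(x)/\gamma=\infty$ almost surely.
\end{enumerate}
\end{remark}

Parts (a) and (b) account for the factor $2$ and the sorting. Part (c) shows that the provisos in Corollary~\ref{cor:pointwise} cannot simply be deleted. We do not settle the intermediate question of whether exact minimizers obey both sample-wise claims, with sorted variances, along every sequence $\gamma_n\to0$. By (d), the sample-wise error bound cannot come from an argument that uses optimality only up to $O(1)$.

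\section{Conclusion}

The optimal loss, the reconstruction error and the number of active dimensions all follow from one fact: an optimal VAE comes within a constant of a lower bound that holds for every prior. The proof also separates the roles of the two Lipschitz constraints. The constraint on the encoder is used only to exclude more than $r$ active dimensions, and the constraint on the decoder only to exclude fewer. Removing the condition on the prior variances in Theorem~\ref{thm:cvae} is a natural next step.

\newpage
\appendix

\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Summary of the proof} Section~\ref{app:lemma} proves a lower bound for an arbitrary prior. We then apply it three times:
\begin{enumerate}
\item Section~\ref{app:loss} compares it with the loss of the chart, giving (i) and (iii).
\item Section~\ref{app:most} concentrates the prior near the encoded data, giving at most $r$ active dimensions.
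\item Section~\ref{app:least} adds noise to the encoder, giving at least $r$.
\end{enumerate}
Constants $C$ may change from line to line and never depend on $\gamma$ or $x$. A subscript indicates dependence on an auxiliary parameter. For a Gaussian $q$ on $\R^\kappa$ with covariance $\mathrm{diag}\{v_j\}$, recall that
\begin{equation}\label{eq:kl}
2\,\KL\big(q\,\|\,N(0,TI)\big)=\frac{\E_q\|z\|^2}{T}-\kappa+\kappa\log T-\sum_{j=1}^\kappa\log v_j .
\end{equation}

\subsection{A lower bound for every prior}\label{app:lemma}

\begin{lemma}[Shannon lower bound, exponential form]\label{lem:slb}
Take any Gaussian encoder, any measurable decoder mean, any positive probability density $\tilde p$ on $\R^\kappa$, and any $\eta>0$. Put $\ell(x)=R(x)/(4\eta)+\KL(q_x\|\tilde p)$. Then
\[
\E\,\frac{e^{-\ell(x)}}{\rho(a(x))}\le(4\pi L^2\eta)^{r/2}
\qquad\text{and}\qquad
\E\,\ell(x)\ge-\frac r2\log(4\pi L^2\eta)-\E\log\rho(a(x)).
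\]
\end{lemma}

\begin{proof}
By Jensen's inequality under $q_x$, and because $a$ is $L$-Lipschitz,
\[
e^{-\ell(x)}\le\int e^{-\|x-\mu_x(z)\|^2/(4\eta)}\,\tilde p(z)\,dz
\le\int e^{-\|a(x)-a(\mu_x(z))\|^2/(4L^2\eta)}\,\tilde p(z)\,dz .
\]
(The subscript in $\mu_x$ is only a label; the decoder does not depend on the sample.) Divide by $\rho(a(x))$ and take expectations. The density of $u=a(x)$ cancels, and for each $z$ the remaining Gaussian integral over $\{u:\rho(u)>0\}$ is at most $(4\pi L^2\eta)^{r/2}$. This is the first bound. The second follows from it by Jensen's inequality.
\end{proof}

\subsection{The loss and the reconstruction error}\label{app:loss}

As in \cite{daiwipf,zheng}, consider the model with encoder mean $(a(x),0)$, decoder mean $b(z_{1:r})$, and encoder variances equal to $\gamma$ in the first $r$ coordinates and $1$ in the others. Almost surely it has $R(x)\le rL^2\gamma$ and, by \eqref{eq:kl}, $2\,\KL(q_x\|p)\le\|a(x)\|^2-r\log\gamma$. The models in the theorem therefore satisfy
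\begin{equation}\label{eq:upper}
J\le-\frac r2\log\gamma+C .
\end{equation}
This is our only use of optimality.

Let $w\ge0$ be a function on $\R^\kappa$ of at most quadratic growth with $Z=\E_p e^{w}<\infty$, and put $\tilde p=pe^w/Z$. Then $\KL(q_x\|p)=\KL(q_x\|\tilde p)+\E_{q_x}w-\log Z$. Split $R/(2\gamma)$ into two halves. Applying Lemma~\ref{lem:slb} with $\eta=\gamma$ to one half together with $\KL(q_x\|\tilde p)$ gives
\[
J\ge-\frac r2\log\gamma-C+\E\left[\frac{R(x)}{4\gamma}+\E_{q_x}w\right]-\log Z .
\]
For $w=0$, this and \eqref{eq:upper} prove (i). For general $w$ they give\footnote{Apart from the term in $R$, this is the Donsker--Varadhan dual form \cite{dv} of the statement that the aggregate posterior has bounded divergence from the prior.}
\begin{equation}\label{eq:tilt}
\E\left[\frac{R(x)}{4\gamma}+\E_{q_x}w\right]\le C+\log\E_p e^{w},
\end{equation}
with $C$ independent of $w$. Taking $w(z)=\|z\|^2/4$, for which $\E_pe^w=2^{\kappa/2}$, we get
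\begin{equation}\label{eq:moment}
\E\left[R(x)/\gamma+\E_{q_x}\|z\|^2\right]\le C .
\end{equation}
This contains (iii).

\subsection{At most $r$ dimensions are active}\label{app:most}

We may assume $\kappa>r$. Fix $B\ge1$ and $\tau\in(0,1)$. Choose at most $C_B\tau^{-r}$ points $u_i\in\R^r$ such that every $u$ with $\|u\|\le B$ is within $\tau$ of one of them, and put $y_i=\mu_z(b(u_i))$. Define
\[
U=\big\{z:\text{ for some } i,\ |z_j-y_{ij}|\le(L^2+1)\tau\text{ for at least } r+1\text{ indices } j\big\}.
\]
A union bound gives $p(U)\le C_B\tau^{-r}\tau^{r+1}=C_B\tau$. Hence $w=\log(1/\tau)\one_U$ satisfies $\E_pe^w\le1+C_B$.

Suppose that $x=b(a(x))$, $\|a(x)\|\le B$ and $\sigma_{(r+1)}(x)\le\tau$. Since $\mu_z\circ b$ is $L^2$-Lipschitz, $\mu_z(x)$ is within $L^2\tau$ of some $y_i$. Under $q_x$, each of the $r+1$ coordinates of smallest variance independently lies within $\tau$ of its mean with probability at least $1/2$. Thus $q_x(U)\ge2^{-r-1}$, and \eqref{eq:tilt} yields
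\begin{equation}\label{eq:most}
\P\big(\|a(x)\|\le B,\ \sigma_{(r+1)}(x)\le\tau\big)\le\frac{C_B}{\log(1/\tau)}\qquad\text{for all }\gamma .
\end{equation}
Along any sequence $\gamma_n\to0$, Fatou's lemma gives the same bound for $\P(\|a(x)\|\le B,\ \sigma_{(r+1)}(x)\to0)$. Letting $\tau\to0$ and then $B\to\infty$ shows that $\P(\sigma_{(r+1)}(x)\to0)=0$.

\subsection{At least $r$ dimensions are active}\label{app:least}

Fix $\tau\in(0,1)$, and put $T=\gamma^{-1/(\kappa+3)}$ and $\eta=T\gamma=T^{-\kappa-2}$. Define
\[
G_\gamma=\big\{x:R(x)/\gamma+\E_{q_x}\|z\|^2\le T\big\},\qquad
A_\gamma=\big\{x\in G_\gamma:\sigma_{(r)}(x)>\tau\big\}.
\]
Form a new encoder $q'_x$ by adding independent $N(0,\eta I)$ noise to $z$. For $x\in A_\gamma$ it has three properties:
\begin{itemize}
\item Its reconstruction error is at most $2R(x)+2\kappa L^2\eta\le C\eta$, because the decoder mean is $L$-Lipschitz.
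\item Its second moment is at most $T+\kappa\eta\le CT$.
\item Its $r-1$ smallest variances are at least $\eta$, and the others are at least $\tau^2$.
\end{itemize}
Apply Lemma~\ref{lem:slb} to $q'_x$ with $\tilde p=N(0,TI)$. By these properties and \eqref{eq:kl}, on $A_\gamma$ we have
\[
\ell(x)\le C_\tau+\frac\kappa2\log T-\frac{r-1}2\log\eta .
\]
The first bound of the lemma, and Markov's inequality applied to \eqref{eq:moment}, now give
\begin{equation}\label{eq:least}
\E\,\frac{\one_{A_\gamma}(x)}{\rho(a(x))}\le C_\tau T^{\kappa/2}\eta^{1/2}=\frac{C_\tau}{T},
\qquad \P(G_\gamma^c)\le\frac CT .
\end{equation}
Both bounds are summable along a schedule. Since $\rho(a(x))$ is finite and does not depend on $\gamma$, almost every $x$ lies in only finitely many of the sets $A_{\gamma_n}\cup G_{\gamma_n}^c$. For such $x$ we eventually have $\sigma_{(r)}(x)\le\tau$. Taking $\tau=1/2,1/3,\dots$ shows that $\sigma_{(r)}(x)\to0$ almost surely. With Section~\ref{app:most}, exactly $r$ dimensions are active.

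Finally, for fixed $\tau$, \eqref{eq:least} implies
\[
\P\big(\sigma_{(r)}(x)>\tau\big)\le\frac CT+\frac{C_\tau}{\sqrt T}+\P\big(\rho(a(x))>\sqrt T\big)\longrightarrow0\qquad\text{as }\gamma\to0,
\]
while for $\kappa>r$, \eqref{eq:most} implies $\sup_\gamma\P(\sigma_{(r+1)}(x)\le\tau)\to0$ as $\tau\to0$. This proves \eqref{eq:count} and completes (ii). \qed

\section{Proof of Corollary~\ref{cor:pointwise}}

Use the schedule $\gamma_n=2^{-n}$, and write $R_n$ for the corresponding errors. If every $\sigma_j(x)$ converges, the sorted values converge to the sorted limits, so (i) follows from Theorem~\ref{thm:main}(ii). By Theorem~\ref{thm:main}(iii) and Fatou's lemma, $\liminf_nR_n(x)/\gamma_n<\infty$ almost surely, which gives (ii). The sum $\sum_nn^{-2}R_n(x)/\gamma_n$ has finite mean and is therefore almost surely finite, which gives (iii). \qed

\section{Proof of Theorem~\ref{thm:cvae}}

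Replace $r$ by $r-t$ throughout Appendix~\ref{app:main}. (If $t=r$, take $\rho=1$ and omit Section~\ref{app:least}.) The maps $a$ and $b$, with the standard prior, give \eqref{eq:upper}.

In the optimal model, change variables for each $c$ by $z_j\mapsto(z_j-\nu_j(c))/s_j(c)$, as in \cite[Remark~1]{zheng}. This preserves $R$ and the KL term. It turns the prior into $N(0,I)$ and the encoder standard deviations into $\sigma_j(x,c)/s_j(c)$.

Lemma~\ref{lem:slb} assumes no Lipschitz property of the model. It therefore holds conditionally on $c$, and hence after averaging over $c$, with $\tilde p$ allowed to depend on $c$. Section~\ref{app:loss} then gives the loss and error estimates. It also gives \eqref{eq:tilt} for functions $w$ depending on $c$, with $\sup_c\log\E_pe^w$ on the right.

If $s_j(c)\in[1/\Lambda,\Lambda]$, the new mean functions are $\Lambda L$-Lipschitz for each $c$. Sections~\ref{app:most} and~\ref{app:least} then apply with $\Lambda L$ in place of $L$ and with $y_i=\mu_z(b(u_i,c),c)$. The set $U$ now depends on $c$, but the bound $p(U)\le C_B\tau$ does not. \qed

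\section{Justification of Remarks~\ref{rem:data} and~\ref{rem:limits}}\label{app:remarks}

\paragraph{Point mass} A constant decoder with $q_x=p$ achieves $J=0$. Since both terms of $J$ are nonnegative, every minimizer has $q_x=p$ almost surely.

\paragraph{Infinite second moment} Subtracting \eqref{eq:kl} at $T=2$ from \eqref{eq:kl} at $T=1$ shows that $\E_{q_x}\|z\|^2\le4\,\KL(q_x\|p)+2\kappa\log2$. Also $\|x\|^2\le3R(x)+3L^2\E_{q_x}\|z\|^2+3\|\mu_x(0)\|^2$. A finite loss therefore forces $\E\|x\|^2<\infty$.

\paragraph{Punctured circle} Take the unit circle in $\R^2$, and suppose that (i) holds. Then so does \eqref{eq:upper}. The rest of Section~\ref{app:loss} and the bounds on $\sigma_{(r)}$ in Section~\ref{app:least} do not use $b$. They apply with $a(x)=Lx_1$, whose arcsine density has finite entropy. Hence
\[
e(x):=\|x-\mu_x(\mu_z(x))\|\le\sqrt{R(x)}+L\sigma_1(x)\longrightarrow0\quad\text{in probability.}
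\]
But the continuous real function $\mu_z$ takes equal values at some pair of antipodal points, and $e\ge1$ at one of them. As $e$ is $(1+L^2)$-Lipschitz, $e\ge1/2$ on an arc whose length does not depend on $\gamma$. This is a contradiction.

\paragraph{Gaussian data on a line} Let $x=(u,0)$ with $u\sim N(0,1)$, and take $a(x)=x_1$ and $b(u)=(u,0)$. Consider the probabilistic PCA solution (see \cite{hidden,lucas})
\[
\mu_z(x)=(\sqrt{1-\gamma}\,x_1,\,0),\qquad(\sigma_1^2,\sigma_2^2)=(\gamma,1),\qquad\mu_x(z)=(\sqrt{1-\gamma}\,z_1,\,0).
\]
It has $R(x)=\gamma^2u^2+(1-\gamma)\sigma_1^2$ and $J=\frac12-\frac12\log\gamma$. Lemma~\ref{lem:slb} with $\eta=\gamma/2$ and $\tilde p=p$ shows that every model has
\[
J\ge-\tfrac12\log(2\pi\gamma)+\tfrac12\log(2\pi e)=\tfrac12-\tfrac12\log\gamma .
\]
So this model is a global minimizer, which proves (a).

For (b), exchange the two latent coordinates whenever $\gamma=2^{-n}$ with $n$ odd.

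For (c), reset $\sigma_1$ to $1$ at the single point $u=\gamma^{-1}\sin(1/\gamma)$. The loss is unchanged. Every real $u$ is selected for arbitrarily small values of $\gamma$, and at those values $\sigma_{(1)}(x)=1$ and $R(x)\ge1-\gamma$.

For (d), choose independent events $E_n$ with $\P(E_n)=1/n$, and in the model for $\gamma_n$ multiply $\sigma_1^2$ by $\sqrt n$ on $E_n$. The loss rises by at most $1/(2\sqrt n)$, and $R(x)/\gamma_n\ge(1-\gamma_n)\sqrt n$ on $E_n$. By the second Borel--Cantelli lemma, almost every $x$ lies in infinitely many $E_n$.

\end{document}
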